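\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\title[Symmetry and generic strong bi-metric regularity]
{Symmetry and generic strong bi-metric regularity in affine optimal control problems
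with polyhedral control sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The paper determines when strong bi-metric regularity of the optimality map is typical for a
control-affine problem with $C^2$ data, free terminal state and a polytope as control set.
The cost is tilted by a linear functional of the control with density in $C^{1,\beta}$, $0<\beta<1$.
Let $H$ be the Hamiltonian and $B$ the input matrix. If $H_{ux}B$ is symmetric along all admissible
processes, then for almost every tilt (in the sense of prevalence) and almost every initial state there are
finitely many extremals, each has finitely many switchings, and the optimality map is strongly
bi-metrically regular at each of them. If the symmetry fails at a single point of one process, then for an open
set of tilts and initial states there is a chattering extremal at which the regularity is lost.
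The first assertion is false for $\beta=1$ and for general convex control sets.
As an application, in the symmetric case and for typical data all extremals of the Euler discretization
converge with first order.
\end{abstract}

\maketitle

\section{Introduction}

In nonlinear programming, almost every linear perturbation of a smooth problem satisfies strong
second order conditions at its local minimizers \cite{SR}. This is a main reason why strong regularity is
accepted as a standing assumption in stability theory and numerical analysis. The present paper asks
whether there is a similar justification for the affine optimal control problem
\begin{equation}\label{Ecost}
\min \int_0^T \big[g_0(t,x(t))+\la g_1(t,x(t))-\omega(t),u(t)\ra\big]\dd t
\end{equation}
subject to
\begin{equation}\label{Estate}
\dot x=f_0(t,x)+B(t,x)u,\qquad x(0)=x^0,\qquad u(t)\in U .
\end{equation}
Here $x(t)\in\R^n$, the set $U\subset\R^m$ is a polytope, and $\U$ denotes the set of measurable controls
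with values in $U$. The function $\omega$, called the \emph{tilt}, and the initial state $x^0$ are parameters.

The Pontryagin principle for this problem is an inclusion $0\in F(y)$ for the triple $y$ of state, co-state
and control. Its solutions are the \emph{extremals}, and $F$ is the \emph{optimality map}. The notion of strong
regularity suited to affine problems goes back to Quincampoix and Veliov \cite{QV}; see also
\cite{PSV,QSV} and the survey \cite{JOV}. It involves a metric space $Y$, a normed space $Z$, and a subspace
$\tilde Z\subset Z$ with a stronger norm $\|\cdot\|_\sim$.

\begin{definition}
A map $F:Y\rightrightarrows Z$ with $0\in F(\hat y)$ is \emph{strongly bi-metrically regular} (Sbi-MR) at
$\hat y$ if there are $a,b,\kappa>0$ with the following property. For every $z\in\tilde Z$ with
$\|z\|_\sim\le b$ the inclusion $z\in F(y)$ has exactly one solution $y(z)$ with $d_Y(y(z),\hat y)\le a$, and
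$d_Y(y(z),y(z'))\le\kappa\|z-z'\|_Z$ for any two such $z,z'$.
\end{definition}

Dom\'inguez Corella, Quincampoix and Veliov \cite{DQV} proved Sbi-MR under two hypotheses on the reference
extremal. The first is a growth condition, whose verification for polyhedral $U$ rests on Felgenhauer's condition
\cite{Fel} that the switching function grows linearly near its zeros. The second is the symmetry of the matrix
$H_{ux}B$, where $H$ is the Hamiltonian. The symmetry enters the proof in \cite{DQV} through one estimate and
may look like a technicality.

For smooth tilts Sbi-MR is not generic, because singular arcs persist under smooth perturbations. Chattering
of extremals can be stable as well \cite{Kup}, and the general results for generic smooth systems accordingly allow
iterated accumulations of switchings \cite{BS}. The closest positive result for
\eqref{Ecost}--\eqref{Estate} is due to Dom\'inguez Corella and Wachsmuth \cite{DW}: for a residual set of tilts in
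$L^\infty$ the global minimizer is unique and bang-bang. It gives neither a bound on the number of switchings nor
Lipschitz stability. For coercive problems see \cite{BMN}.

We show that for tilts of class $C^{1,\beta}$, $0<\beta<1$, the question is decided by the symmetry alone:
\emph{Sbi-MR holds at all extremals, for almost every tilt and almost every initial state, if and only if
$H_{ux}B$ is symmetric along all admissible processes.} No convexity, growth condition or bang-bang structure is
assumed. In the symmetric case Felgenhauer's condition becomes a conclusion. In the non-symmetric case
tilts of the same class produce chattering which cannot be removed by a small perturbation. The theorem concerns
all extremals, and we do not claim that these chattering extremals are optimal.

That irregular forcing can make a differential equation well posed is known from \cite{Dav,CG}, and its
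formulation through prevalence is due to Galeati and Gubinelli \cite{GG}. Those results concern Cauchy
problems. Here one deals with a boundary value problem, in which a null set of shooting parameters may
account for an open set of initial states, as happens with singular arcs. We exclude this by counting
approximate trajectories. The converse is based on a tilt in resonance with the rotation of the switching
function that the skew part of $H_{ux}B$ generates.

The main theorem is formulated in Section~\ref{Smain} and proved in Sections~\ref{Ssuff} and~\ref{Snec}.
Section~\ref{Sspec} discusses special cases and shows that neither $\beta<1$ nor polyhedrality can be dropped.
Section~\ref{Seuler} gives an application to the Euler scheme.

\section{A necessary and sufficient condition for generic regularity}\label{Smain}

The norms in $L^k$ and $W^{j,k}$ are denoted by $\|\cdot\|_k$ and $\|\cdot\|_{j,k}$. By $C^{1,\beta}$ we
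mean the Banach space of all functions $[0,T]\to\R^m$ with $\beta$-H\"older derivative. Following
\cite{HSY}, a subset of $C^{1,\beta}$ is \emph{prevalent} if it contains a Borel set $\Omega$ for which there is
a random element $X$ with tight law such that $\Prob(\omega_0+X\in\Omega)=1$ for every
$\omega_0\in C^{1,\beta}$. Prevalent sets are dense. In finite dimensions the definition gives the sets
of full Lebesgue measure.

\medskip\noindent
\emph{Assumption (A).} The set $U$ is a convex compact polyhedron with non-empty interior. The functions
$f_0,B,g_0,g_1$ are of class $C^2$ in $(t,x)$, and $|f_0(t,x)|+|B(t,x)|\le C(1+|x|)$.

\medskip
Let $H(t,x,p,u):=g_0+\la g_1,u\ra+\la p,f_0+Bu\ra$ and $q:=(x,p)$. The state equation and the adjoint
equation $\dot p=-\nabla_xH$ form the system
\begin{equation}\label{Eq}
\dot q=G_0(t,q)+G(t,q)u,\qquad G=\begin{pmatrix}B\\-H_{ux}^\top\end{pmatrix},
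\end{equation}
with $G_0,G$ of class $C^1$. A \emph{process} is a solution $(q,u)$ of \eqref{Eq} with $u\in\U$ and $p(T)=0$;
the initial state is arbitrary. The $C^2$ function $\psi(t,q):=-\nabla_uH$ does not depend on $u$, and along
\eqref{Eq}
\begin{equation}\label{Epsi}
\frac{\dd}{\dd t}\psi(t,q)=\psi_1(t,q)+K(t,q)u,
\end{equation}
where
\[
\psi_1:=\psi_t+\psi_qG_0,\qquad K:=\psi_qG=(H_{ux}B)^\top-H_{ux}B .
\]
Let $U(\sigma)$ be the set of maximizers of $\la\sigma,\cdot\ra$ on $U$. An extremal is a process with
$x(0)=x^0$ and
\begin{equation}\label{Emax}
u(t)\in U(\sigma(t))\quad\text{for a.e. }t,\qquad \sigma(t):=\omega(t)+\psi(t,q(t)).
\end{equation}
We use the following standard facts. A process is determined by $u$ and either $x(0)$ or $x(T)$. If these
states are bounded, then a sequence of processes has a subsequence along which $u$ converges weakly and $q$
uniformly to a process. Relation \eqref{Emax} passes to the limit if the tilts converge uniformly.

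As in \cite{DQV}, let $Y$ be the set of all $(q,u)\in W^{1,\infty}\times\U$ with $x(0)=x^0$, $p(T)=0$, with the
distance induced by $\|q\|_{1,1}+\|u\|_1$. Disturbances $z=(\zeta,\rho)$ belong to $Z=L^\infty\times L^\infty$ or to
$\tilde Z=L^\infty\times W^{1,\infty}$, with
\[
\|z\|_Z=\|\zeta\|_1+\|\rho\|_\infty,\qquad \|z\|_\sim=\|\zeta\|_\infty+\|\rho\|_{1,\infty}.
\]
The optimality map is defined by declaring that $z\in F(q,u)$ means
\begin{equation}\label{Edist}
\dot q=G_0(t,q)+G(t,q)u+\zeta,\qquad u\in U\big(\omega+\psi(t,q)+\rho\big)\quad\text{a.e.}
\end{equation}
This is the map of \cite{DQV} up to signs. (The a priori bound included in $Y$ in \cite{DQV} holds automatically for
small $z$.)

Let $\E$ be a finite set containing exactly one unit vector parallel to each difference of two distinct vertices of $U$.
It spans $\R^m$.

\begin{definition}
Let $\sigma$ in \eqref{Emax} be of class $C^1$. The extremal is \emph{transversal} if $\la\sigma(t),e\ra$ and
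$\la\dot\sigma(t),e\ra$ do not vanish together for any $e\in\E$ and $t\in[0,T]$. It is \emph{simple} if, in
addition, no function $\la\sigma,e\ra$ vanishes at $0$ or $T$, and no two of them have a common zero.
\end{definition}

A simple extremal satisfies Assumption (B) of \cite{DQV}. Its control is piecewise constant and switches
between adjacent vertices.

\medskip\noindent
\emph{Condition (S).} For every process and every $t\in[0,T]$ the matrix $H_{ux}B$ is symmetric at $(t,q(t))$,
that is, $K(t,q(t))=0$.

\begin{thm}\label{Tmain}
Let Assumption (A) hold and let $0<\beta<1$.

{\rm(a)} If (S) holds, then there is a prevalent set $\Omega\subset C^{1,\beta}$, and for each $\omega\in\Omega$
an open set $\X_\omega\subset\R^n$ of full measure, with the following property. For $x^0\in\X_\omega$
problem \eqref{Ecost}--\eqref{Estate} has finitely many extremals, all of them are simple, and $F$ is Sbi-MR at each
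of them.

{\rm(b)} If (S) does not hold, then there is a non-empty open set of pairs
$(\omega,x^0)\in C^{1,\beta}\times\R^n$ for which the problem has a bang-bang extremal with infinitely many
switchings, at which $F$ is not Sbi-MR.
\end{thm}

Since prevalent sets are dense, (S) is necessary and sufficient both for generic Sbi-MR at all extremals and for
generic finiteness of their number of switchings. In the proofs we take $T=1$.

\section{Proof of the main result: sufficiency}\label{Ssuff}

Assume (S). In this section we reverse time, $t\mapsto1-t$, and keep the notation. The relations
\eqref{Eq}--\eqref{Edist} keep their form, and $K=\psi_qG$ still vanishes along processes. A process now starts at
$q(0)=(\xi,0)$, and the prescribed state is $x^0=x(1)$. A \emph{trajectory} is a process satisfying
\eqref{Emax}, whatever the value of $x(1)$. Along a trajectory $\dot\sigma=\dot\omega+\psi_1$.

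If $u\in U(\sigma)$, $\bar u\in U(\bar\sigma)$ and $|\sigma-\bar\sigma|\le\eta$, then
\begin{equation}\label{Eamb}
u-\bar u=\sum_{e\in\E:\ |\la\sigma,e\ra|\le\eta}\lambda_ee\qquad\text{with }|\lambda_e|\le\operatorname{diam}U .
\end{equation}
Indeed, $u-\bar u$ is a convex combination of differences $v-\bar v$ of vertices $v\in U(\sigma)$,
$\bar v\in U(\bar\sigma)$, and $0\le\la\sigma,v-\bar v\ra\le\eta|v-\bar v|$.

\step1 We begin with the shooting map. For any $\xi$ and $z\in\tilde Z$, system \eqref{Edist} has a solution with
$q(0)=(\xi,0)$, by the existence theorem for upper semicontinuous differential inclusions with convex
compact values.

\begin{lem}\label{Lshoot}
Let $\omega\in C^1$ and let $(\hat q,\hat u)$ be a transversal trajectory starting at $(\hat\xi,0)$.

{\rm(i)} If $(\xi_1,z_1)$ is close to $(\hat\xi,0)$ in $\R^n\times\tilde Z$ and $(\xi_2,z_2)$ is close to it in
$\R^n\times Z$, then any corresponding solutions satisfy
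\[
\|q_1-q_2\|_{1,1}+\|u_1-u_2\|_1\le Cd,\qquad d:=|\xi_1-\xi_2|+\|z_1-z_2\|_Z .
\]
In particular, the first solution is unique. Denote its state at $t=1$ by $\Phi(\xi_1,z_1)$.

{\rm(ii)} If the trajectory is simple, there is a matrix $M$ such that
\[
\Phi(\xi_1,z)-\Phi(\xi_2,z)=M(\xi_1-\xi_2)+o(|\xi_1-\xi_2|)
\qquad\text{as }\xi_1,\xi_2\to\hat\xi,\ \|z\|_\sim\to0 .
\]
If $M$ is invertible, then $F$, taken with $x^0=\hat x(1)$, is Sbi-MR at $(\hat q,\hat u)$.
\end{lem}

\begin{proof}
(i) Let $\sigma_i=\omega+\psi(\cdot,q_i)+\rho_i$. Suppose that $\|z_1\|_\sim\le\eps$ and that $|q_i-\hat q|\le\eps$ on
$[0,t]$. Then $|K(\cdot,q_i)|\le C\eps$, so by \eqref{Epsi} $\sigma_1$ is $C\eps$-close to $\hat\sigma$ in
$W^{1,\infty}(0,t)$. For small $\eps$, transversality implies that the set where $|\la\sigma_1,e\ra|\le\eta$
has measure at most $C\eta$, for every $\eta$. By \eqref{Eamb} and \eqref{Epsi},
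\begin{equation}\label{Eshoot}
\int_0^t|u_1-u_2|\le C\operatorname*{ess\,sup}_{[0,t]}|\sigma_1-\sigma_2|
\le C'\Big(d+\int_0^t|q_1-q_2|+\eps\int_0^t|u_1-u_2|\Big).
\end{equation}
The last term is absorbed, and Gronwall's inequality gives the estimate on $[0,t]$. Taking $\hat q$ as the first
solution, we see that solutions with data close enough to $(\hat\xi,0)$ never reach distance $\eps$ from $\hat q$.

(ii) All nearby controls run through the same vertices as $\hat u$. At the $i$-th switching time, which is close
to $\hat t_i$, they jump by a vector $d_i$, and $\la\sigma,d_i\ra$ vanishes. Between switchings, $\delta q=q_1-q_2$
follows the linearization of \eqref{Eq} up to $o(d)$. Near $\hat t_i$ the slope of $\la\sigma_1,d_i\ra$ is
$\la\dot{\hat\sigma}(\hat t_i),d_i\ra+o(1)$. The two switching times differ by $O(d)$, and between them
$\sigma_1-\sigma_2$ changes by $o(d)$, by \eqref{Epsi}. Hence across this pair of switchings $\delta q$ receives
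the increment
\[
Gd_i\,\frac{\la\psi_q\,\delta q,d_i\ra}{\la\dot{\hat\sigma}(\hat t_i),d_i\ra}+o(d),
\]
with $G$ and $\psi_q$ evaluated at $(\hat t_i,\hat q(\hat t_i))$. Composing these finitely many linear maps gives $M$.

If $M$ is invertible, then for small $\|z\|_\sim$ the map $\xi\mapsto\xi-M^{-1}(\Phi(\xi,z)-x^0)$ is a
$\frac12$-contraction of a fixed small ball around $\hat\xi$. By (i), its fixed point and the corresponding
solution are Lipschitz in $z$ with respect to $\|\cdot\|_Z$. Every element of $Y$ close to
$(\hat q,\hat u)$ has $x(0)$ in that ball. This proves Sbi-MR.
\end{proof}

The main task is to show that the non-transversal trajectories end in a null set. Near them the
shooting map need not even be single-valued.

\step2 We construct the random element. Fix $\theta$ and $\gamma$ with
\[
\max\{\beta,1-\beta\}<\theta<1,\qquad \gamma>1+\beta,\qquad \alpha:=2+\theta+\beta-2\gamma>0 .
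\]
Then $\gamma<2$. Let $\Lambda$ be the quadratic B-spline with knots $0,1,2,3$. It is supported in $[0,3]$, has a
Lipschitz derivative, and its integer translates are linearly independent. Moreover (see \cite{dB}),
\begin{equation}\label{Espline}
\Lambda(t)=\frac14\sum_{i=0}^3\binom3i\Lambda(2t-i),\qquad
\sum_{i\in\mathbb Z}\phi(i+\tfrac32)\Lambda(t-i)=\phi(t)\quad\text{for affine }\phi .
\end{equation}
Put $\Lambda_{ji}(t)=\Lambda(2^jt-i)$ and
\[
X(t):=\sum_{j\ge0}\ \sum_{i=-2}^{2^j-1}2^{-j\gamma}X_{ji}\Lambda_{ji}(t),
\]
where the $X_{ji}\in\R^m$ are independent with density proportional to $e^{-|y|}$. A shift by $y'$
changes this density by a factor of at most $e^{|y'|}$. Almost surely $\max_i|X_{ji}|=O(j)$. Hence $X$ belongs to
$C^{1,\beta'}$ for $\beta<\beta'<\gamma-1$, and its law in $C^{1,\beta}$ is tight. From now on
$\omega=\omega_0+X$, with $\omega_0\in C^{1,\beta}$ fixed.

Let $\F_t$ be generated by the $X_{ji}$ with $i2^{-j}<t$. A random function is \emph{non-anticipating} if its value at
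$t$ is $\F_t$-measurable; $X$ itself is such a function. The next lemma removes a non-anticipating drift at finitely many
points. It serves as a substitute for Girsanov's theorem.

\begin{lem}\label{Ldrift}
Let $R'>0$, $0<\eta\le1$, and let $\bar\phi:[-4,1]\to\R^m$ be non-anticipating. There is a random
function $\phi^*\in C^1$ such that, with $C$ depending only on $R'$ and $\gamma$:

{\rm(i)} whenever a function $\phi$ on $[-4,1]$ satisfies $\|\phi\|_{2,\infty}\le R'$ and
$\sup|\phi-\bar\phi|\le\eta$, one has $|\phi-\phi^*|\le C\eta$ and $|\dot\phi-\dot\phi^*|\le C\sqrt\eta$ on $[0,1]$;

{\rm(ii)} for any $s_1,\dots,s_k\in[0,1]$, the joint law of the values and first derivatives of $X+\phi^*$ at
these points is at most $C^k$ times the corresponding law for $X$.
\end{lem}

\begin{proof}
Let $Q_j\bar\phi:=\sum_i\big[\frac52\bar\phi(i2^{-j})-\frac32\bar\phi((i-1)2^{-j})\big]\Lambda_{ji}$ and
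$Q_{-1}:=0$. By \eqref{Espline}, $Q_j$ reproduces affine functions, and
$(Q_j-Q_{j-1})\bar\phi=\sum_ic_{ji}\Lambda_{ji}$, where $c_{ji}$ is a combination, with bounded
coefficients, of at most six values of $\bar\phi$ in $[(i-5)2^{-j},i2^{-j}]\cap[-4,1]$. For $j\ge1$ this combination
vanishes on affine functions.

Choose $j_0$ with $\eta\le4^{-j_0}<4\eta$. In the situation of (i), Taylor's formula gives $|c_{ji}|\le C_14^{-j}$ for
$j\le j_0$. In general, replace $c_{ji}$ by zero whenever this bound fails, and put
$\phi^*:=\sum_{j\le j_0}\sum_ic_{ji}\Lambda_{ji}$. In the situation of (i) we have $\phi^*=Q_{j_0}\bar\phi$, and the estimates follow
by subtracting a tangent line of $\phi$.

The function $X+\phi^*$ arises from $X$ by shifting $X_{ji}$, $j\le j_0$, by $2^{j\gamma}c_{ji}$. For (ii) only the shifts with
$\Lambda_{ji}(s_l)\ne0$ for some $l$ matter, and there are at most $3k$ of them on each level. Condition on all other
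coefficients, and order the shifted ones by $i2^{-j}$. Each shift is a function of the preceding coefficients.
Hence the joint density changes by a factor of at most $\exp\big(3kC_1\sum_j2^{j(\gamma-2)}\big)$.
\end{proof}

A \emph{mark} is a pair $(I,e)$, where $I=[t,t+\ell]\subset[0,1]$ is a dyadic interval and $e\in\E$. A finite family
$\A$ of marks $(I_l,e_l)$, $l=1,\dots,k$, is always numbered so that $t_1\le\dots\le t_k$. We call it
\emph{sparse} if for every minimal subfamily with linearly dependent vectors $e_l$,
\begin{equation}\label{Esparse}
\max t_l-\min t_l>4\max\ell_l ,
\end{equation}
the extrema being taken over that subfamily. Let $l'>l$ be the first index with
$e_l\in\spn\{e_{l+1},\dots,e_{l'}\}$, and put $\Delta_l:=t_{l'}-t_l$. If there is no such index, put $\Delta_l:=4$.
In a sparse family $\Delta_l\ge4\ell_l$.

\begin{lem}\label{Lsparse}
{\rm(i)} Let $\A$ be sparse, let $s_l\in I_l$, and let $A_l,A_l'\subset\R$ be intervals. Then
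\[
\Prob\big(\la X(s_l),e_l\ra\in A_l,\ \la\dot X(s_l),e_l\ra\in A_l'\ \text{ for all }l\big)
\le C^k\prod_l|A_l|\,|A_l'|\,\Delta_l^{1-2\gamma}.
\]

{\rm(ii)} For every $C_2>0$ the series $\sum_{\A}C_2^k\prod_l\ell_l^{\theta+\beta}\Delta_l^{2-2\gamma}$, taken over all
sparse families, converges.
\end{lem}

\begin{proof}
(i) Choose $w_l$ with $\la w_l,e_l\ra=1$, orthogonal to all $e_{l'}$ with $l'>l$ and $t_{l'}-t_l<\Delta_l$. Since $\E$ is
finite, we can take $|w_l|\le C$. Let $\Delta_l/8<2^{-j}\le\Delta_l/4$. The three splines of level $j$ that are active on
a dyadic cell containing $s_l$ reproduce affine functions on that cell. So there are two bounded shifts of their
coefficients, in the direction $w_l$, which change $(\la X(s_l),e_l\ra,\la\dot X(s_l),e_l\ra)$ by $(2^{-j\gamma},0)$ and by
$(0,2^{-j(\gamma-1)})$. They do not affect the pairs with index $l'>l$, because either $w_l\perp e_{l'}$ or
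$s_{l'}\ge s_l+\frac34\Delta_l\ge s_l+3\cdot2^{-j}$.

Combine the $2k$ shifts with weights $\lambda\in[0,1]^{2k}$. For each $\lambda$ the probability in question is at most $e^{Ck}$ times that of the
same event for the shifted series. Now integrate in $\lambda$. The $2k$ observed numbers depend on $\lambda$ through a
triangular affine map with determinant at least $C^{-k}\prod\Delta_l^{2\gamma-1}$, which gives (i).

(ii) Put $t_{k+1}=1$ and $D_l=\max\{\ell_l,t_{l+1}-t_l\}\le\Delta_l$. By \eqref{Esparse}, at most $m$ intervals $I_l$
have a common point, so $\sum D_l\le m+1$. For fixed $t_{l+1}$ and dyadic $D\le1$, the sum of
$\ell_l^{\theta+\beta}D_l^{2-2\gamma}$ over all choices of the $l$-th mark with $D/2<D_l\le D$ is at most
\[
C\sum_{\ell\le D}\frac D\ell\,\ell^{\theta+\beta}D^{2-2\gamma}\le CD^\alpha ,
\]
since $\theta+\beta>1$. Insert the factor $e^{L(m+1)}\prod e^{-LD_l}\ge1$ and sum over the marks one after another.
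The families with $k$ marks contribute at most $e^{L(m+1)}\big(CC_2\sum_DD^\alpha e^{-LD/2}\big)^k$. For large $L$
the expression in parentheses is less than $\frac12$.
\end{proof}

\step3 We attach a sparse family to each trajectory. Fix $R$. In Steps 3--5 we consider only trajectories with
$|\xi|\le R$ and $\|\omega\|_{C^{1,\beta}}\le R$, and the constants may depend on $R$. The function
$\phi:=\psi(\cdot,q)$, extended to $[-4,0]$ by
\begin{equation}\label{Eext}
\phi(t)=\psi(0,q(0))+t\,\psi_1(0,q(0)),
\end{equation}
is bounded in $W^{2,\infty}$, by \eqref{Epsi} and (S). For a small $\eta>0$ put
\[
\mu_e(I):=\eta^{-1}\meas\{t\in I:\ |\la\sigma(t),e\ra|\le\eta\}.
\]
Call a mark $(I,e)$ \emph{heavy} if $\mu_e(I)\ge|I|^{-\theta}$. (This is a stopping condition of Fefferman--Phong type
\cite{Fef}.) For a heavy mark,
\begin{equation}\label{Eheavy}
|I|^{1+\theta}\ge\eta\qquad\text{and}\qquad|\la\dot\sigma,e\ra|\le C|I|^\beta\ \text{ on }I .
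\end{equation}
The first inequality is clear. For the second, if $a:=\min_I|\la\dot\sigma,e\ra|>0$, then $\mu_e(I)\le2/a$. Hence
$a\le2|I|^\theta\le2|I|^\beta$, and $\dot\sigma$ is $\beta$-H\"older.

Go through the finitely many heavy marks in order of non-decreasing length. Retain $([t,t+\ell],e)$ unless $e$ is
spanned by the vectors $e_l$ of marks already retained with $|t_l-t|\le4\ell$. The resulting family $\A$ is sparse, as
one sees by looking at the last retained member of a minimal dependent subfamily. We call $\A$ the \emph{family of the
trajectory}.

The objects defined next depend only on $\A$ and on a number $h_0$, with $1/h_0$ an integer, to be chosen in Step~4.
The constants in the present step do not depend on $h_0$. Let
\begin{gather*}
V(t,r):=\spn\{e_l:\ \ell_l\le r,\ |t_l-t|\le r\},\qquad
r_e(t):=\min\big\{1,\inf\{r:\ e\in V(t,r)\}\big\},\\
\K(t):=\Big\{\sum_{e\in\E}\lambda_ee:\ |\lambda_e|\le r_e(t)^{-\theta}\Big\}.
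\end{gather*}
The set $\N$ of \emph{nodes} consists of the points $t_l$ and the multiples of $h_0$ in $[0,1]$. For a node $\tau<1$ let $h_\tau$ be
the distance to the next node; for $\tau=1$ put $h_\tau=1$. The functions $r_e$ are $1$-Lipschitz, and
\begin{equation}\label{Erlow}
r_e(t)\ge\max\big\{\dist(t,\N),\ \eta^{1/(1+\theta)}\big\}.
\end{equation}
Consequently, if $\tau$ is a node nearest to $t$, then
\begin{equation}\label{Ercomp}
\tfrac13\big(r_e(\tau)+|t-\tau|\big)\le r_e(t)\le r_e(\tau)+|t-\tau| .
\end{equation}

If $(I,e)$ is heavy and $t\in I$, then $r_e(t)\le5|I|$ by construction. Thus $\mu_e(I)<|I|^{-\theta}$ for every dyadic
$I\ni t$ with $5|I|<r_e(t)$. It follows that
\begin{equation}\label{Eload}
\mu_e([t,t'])\le C\big(r_e(t)^{-\theta}+r_e(t')^{-\theta}\big)\qquad\text{if }(t,t')\cap\N=\emptyset .
\end{equation}
Indeed, cut $[t,t']$ at the midpoint between the two adjacent nodes, and cut each part into pieces on which
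$r_e(\tau)+|\cdot-\tau|$ lies between two consecutive powers of $2$. By \eqref{Ercomp}, each piece is covered by a bounded
number of non-heavy dyadic intervals of length comparable to that power. Summing two geometric series gives
\eqref{Eload}.

At a node $\tau$, choose a basis $e^1,\dots,e^m$ from $\E$ greedily, in order of non-decreasing $r_e(\tau)$, and let
$r^i=r^i_\tau:=r_{e^i}(\tau)$. Every $e\in\E$ is a combination, with bounded coefficients, of those $e^i$ for which
$r^i\le r_e(\tau)$. Hence the parallelepipeds $\PP(s):=\{\sum\lambda_ie^i:|\lambda_i|\le(r^i+s)^{-\theta}\}$ satisfy
\begin{equation}\label{Ebox}
\PP(s)\subset\K(\tau+s)\quad(0\le s\le h_\tau),\qquad
\K(\tau+s)\subset C\PP(s)\quad(0\le s\le h_\tau/2),
\end{equation}
where for $\tau=1$ only $s=0$ is considered. Finally, we claim that
\begin{equation}\label{Ecount}
\prod_{\tau\in\N}\prod_{i=1}^m\max\Big\{1,\frac{h_\tau}{r^i_\tau}\Big\}\le\prod_{l=1}^k\frac{\Delta_l}{\ell_l}.
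\end{equation}
For $r<1$ the number of $i$ with $r^i_\tau\le r$ is $\dim V(\tau,r)$. Taking logarithms and writing both sides as integrals with
respect to $\dd r/r$, we see that it suffices to prove
\[
\sum_{\tau:\ h_\tau>r}\dim V(\tau,r)\le\#\{l:\ \ell_l\le r<\Delta_l\},\qquad 0<r<1 .
\]
The windows $[\tau-r,\tau]$ with $h_\tau>r$ are disjoint, and $(\tau,\tau+r]$ contains no $t_l$. From the marks with $t_l$ in the
window and $\ell_l\le r$, select a basis of $V(\tau,r)$ greedily, in order of decreasing index. Suppose that a selected
mark has $\Delta_l\le r$. Then it forms a minimal dependent subfamily with some later marks of the window. By
\eqref{Esparse} these have lengths at most $r$, contrary to the selection of $l$. This proves \eqref{Ecount}.

\step4 The next lemma says that all trajectories with a given family are followed by a limited number of
non-anticipating approximations.

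\begin{lem}\label{Ltrack}
Let $\eta$ be sufficiently small. To every non-empty sparse family $\A$ with $\ell_l^{1+\theta}\ge\eta$ for all $l$, one can assign a
deterministic set of at most $C^k\eta^{-n}\prod_l(\Delta_l/\ell_l)$ \emph{codes}, and to every code a non-anticipating function
$\bar\phi$ and a random point $\bar x$, such that each trajectory with family $\A$ satisfies
\[
\sup_{[-4,1]}|\phi-\bar\phi|\le\eta,\qquad|x(1)-\bar x|\le C\eta
\]
for at least one of these codes.
\end{lem}

\begin{proof}
Modify $G_0$ and $G$ outside a large ball so that they become bounded and globally Lipschitz. We use parameters
$\eps_0\in(0,1)$, $b\ge2$ and $h_0$, and denote by $C_0$ constants independent of them.

\emph{Codes.} The \emph{checkpoints} are the nodes and the points $\tau+b^jr^1_\tau$, where $\tau<1$ is a node, $j\ge0$ and
$b^jr^1_\tau\le h_\tau/2$. Consecutive checkpoints $\tau+s<\tau+s'\le\tau+h_\tau$ satisfy $s\le h_\tau/2$ and
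$s'\le2b(r^1+s)$. By \eqref{Ebox}, the set $C_0(\K(\tau+s)+\K(\tau+s'))$ is covered by at most
\[
C_0\prod_i\Big(\frac{r^i+s'}{r^i+s}\Big)^{\theta}
\]
translates $\lambda+\K(\tau+s')$, each of which meets it. Fix such a covering for each pair of consecutive checkpoints. A code consists of:
\begin{itemize}
\item a point $\bar\xi$ of an $\eps_0\eta$-net of the ball of radius $R$;
\item for each checkpoint $t>0$, one center $\lambda_t$ of the covering, and a point $y_t$ of an $\eps_0$-net of the ball of
radius $C_0\eps_0$ in $\R^{2n}$;
\item a point $\lambda$ of a $1$-net of $\K(1)$, for which $C_0\prod_i(r^i_1)^{-\theta}$ points suffice.
\end{itemize}
Between two nodes the products above telescope, and there are at most $2+\log_b^+(h_\tau/r^1)$ checkpoints. Each checkpoint contributes
a further factor $C_0$. Choose $b$ so large that this factor is at most $b^{1-\theta}$. Then there are at most
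$C\prod_i\max\{1,h_\tau/r^i_\tau\}$ choices per node, and \eqref{Ecount} gives the stated number of codes.

\emph{The approximation.} Let $\bar q(0)=(\bar\xi,0)$. Between checkpoints $\bar q$ solves \eqref{Eq} with the following control: $\bar u(t)$ is the
first vertex, in a fixed order, of $U(\omega(t')+\psi(t',\bar q(t')))$, where $t'$ is the last multiple of $\eta^2$ not exceeding $t$. At a
checkpoint $t>0$ the function $\bar q$ jumps by $\eta G(t,\bar q(t-))\lambda_t+\eta y_t$ and is right-continuous. Put
$\bar\phi=\psi(\cdot,\bar q)$, extended as in \eqref{Eext}. This function is non-anticipating. Let $\bar x$ be the $x$-component of
$\bar q(1)+\eta G(1,\bar q(1))\lambda$.

\emph{Choice of the code.} Given a trajectory, we use Goh's transformation \cite{Goh} of the error:
\[
v(t):=\frac1\eta\int_0^t(u-\bar u)-\sum_{t'\le t}\lambda_{t'},\qquad
w(t):=\frac{q(t)-\bar q(t)}\eta-G(t,q(t))v(t).
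\]
Between checkpoints the terms with $u-\bar u$ cancel in $\dot w$, so $|\dot w|\le C_0(|w|+|v|)$. Since $\psi_qG=0$ at
$(t,q(t))$, as long as $|q-\bar q|\le1$ we have
\begin{equation}\label{Egoh}
|\phi-\bar\phi|\le C_0\eta|w|+C_0\eta^2(|w|+|v|)^2 .
\end{equation}
We choose the code successively so that $v\in\K$ and $|w|\le\eps_0$ at every checkpoint, and $|\phi-\bar\phi|\le\eta/2$ on
$[0,1]$. At $t=0$ this is achieved by the choice of $\bar\xi$.

Suppose that it is achieved up to $\tau+s$. For as long as the inequality $|\phi-\bar\phi|\le\eta/2$ persists, the vector defining $\bar u(t)$ is
$\eta$-close to $\sigma(t)$. By \eqref{Eamb} and \eqref{Eload}, $v(t)\in C_0(\K(\tau+s)+\K(t))$. In view of \eqref{Erlow},
\[
|v(t)|\le C_0\big((r^1+s)^{-\theta}+\dist(t,\N)^{-\theta}\big),\qquad
\eta|v(t)|^2\le C_0\eta^{(1-\theta)/(1+\theta)} .
\]
Since $s'\le2b(r^1+s)$, the integral of $|v|$ up to the next checkpoint is at most $C_0bh_0^{1-\theta}$. Choose $h_0$ with
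$bh_0^{1-\theta}\le\eps_0$. Then $|w|\le C_0\eps_0$, and \eqref{Egoh} gives $|\phi-\bar\phi|\le\eta/4$ if $\eps_0$ and then $\eta$ are small.
So the inequality persists up to $t=\tau+s'$.

At this checkpoint choose $\lambda_t$ with $v(t-)-\lambda_t\in\K(t)$. The jump of $w$ is $(G(t,q)-G(t,\bar q(t-)))\lambda_t-y_t$. Its first term is
$O(\eta^{(1-\theta)/(1+\theta)})$, so a suitable $y_t$ restores $|w|\le\eps_0$. By \eqref{Egoh} the bound on $\phi-\bar\phi$ holds after the jump too.
This completes the induction.

On $[-4,0]$ we have $|\phi-\bar\phi|\le C_0\eps_0\eta\le\eta$. Choosing $|\lambda-v(1)|\le1$ gives $|x(1)-\bar x|\le C\eta$.
\end{proof}

\step5 Let $\Sigma_R(\omega)$ be the set of end points $x(1)$ of the non-transversal trajectories with $|\xi|\le R$. Its graph is
closed in $C^1\times\R^n$, so its measure is a Borel function of $\omega$.

Fix $\A$ and a code, and let $\sigma^*:=\omega+\phi^*$, with $\phi^*$ from Lemma~\ref{Ldrift}. Suppose that the code follows some trajectory with
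family $\A$. Since the marks of $\A$ are heavy, \eqref{Eheavy} and Lemma~\ref{Ldrift}(i) show that the inequalities
\[
|\la\sigma^*(s_l),e_l\ra|\le C\eta,\qquad|\la\dot\sigma^*(s_l),e_l\ra|\le C\ell_l^\beta,\qquad l=1,\dots,k,
\]
hold on a set of points $(s_1,\dots,s_k)\in\prod I_l$ of measure at least $\prod\eta\ell_l^{-\theta}$. Here we used
$\sqrt\eta\le\ell_l^{(1+\theta)/2}\le\ell_l^\beta$. For a fixed point $(s_1,\dots,s_k)$, they have probability at most
$C^k\prod\eta\ell_l^\beta\Delta_l^{1-2\gamma}$, by Lemmas~\ref{Ldrift}(ii) and~\ref{Lsparse}(i). By Markov's inequality, the code follows a
trajectory with family $\A$ only within an event of probability at most
\[
C^k\prod_l\ell_l^{1+\theta+\beta}\Delta_l^{1-2\gamma}.
\]

Now fix a dyadic length $\ell_*$. If $\la\sigma,e\ra$ and its derivative vanish at $t'$, then
$|\la\sigma(t),e\ra|\le C|t-t'|^{1+\beta}$. For small $\eta$, a dyadic interval $I\ni t'$ of length $\ell_*$ then satisfies
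$\mu_e(I)\ge C^{-1}\eta^{-\beta/(1+\beta)}\ge\ell_*^{-\theta}$. So the family of every non-transversal trajectory contains a mark of
length at most $\ell_*$. Each code accounts for a set of end points of measure at most $C\eta^n$. By Lemma~\ref{Ltrack},
\[
\mathbb E\Big[\meas\Sigma_R(\omega)\,;\ \|\omega\|_{C^{1,\beta}}\le R\Big]
\le\sum_{\A:\ \min\ell_l\le\ell_*}C^k\prod_l\ell_l^{\theta+\beta}\Delta_l^{2-2\gamma}.
\]
By Lemma~\ref{Lsparse}(ii) the right-hand side tends to zero with $\ell_*$. Since $R$ is arbitrary, almost surely the
non-transversal trajectories end in a null set.

\step6 It remains to treat trajectories that are transversal but not simple. Fix $\xi$ and $R\ge|\xi|$. Consider the approximations of Step~4
started at $(\xi,0)$, without any jumps, for a sequence $\eta\to0$. Let $\bar\phi$ be the componentwise upper limit of the
corresponding functions; it is non-anticipating. If a transversal trajectory starts at $(\xi,0)$, then it is the only trajectory starting there.
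By compactness the approximations converge to it, and $\bar\phi=\phi$.

Apply Lemma~\ref{Ldrift} to $\bar\phi$ with an arbitrary $\eta$. The density of $X(t)$ is bounded uniformly in $t$, because of the terms with
$j=0$. Hence so is that of $\sigma^*(t)$. If $\|\omega\|_{C^{1,\beta}}\le R$ and two functions $\la\sigma,e\ra$, $\la\sigma,e'\ra$ have a common zero, then both
$\la\sigma^*,e\ra$ and $\la\sigma^*,e'\ra$ are $O(\eta)$ at some multiple of $\eta$. This has probability at most $C\eta^2/\eta$. A zero at $t=0$ or
$t=1$ has probability at most $C\eta$. Letting $\eta\to0$, we find that the trajectory from $\xi$ is transversal but not simple with
probability zero.

The set of pairs $(\omega,\xi)$ for which this happens is a difference of two open sets. By Fubini's theorem, almost surely the set of such $\xi$ is null. By
Lemma~\ref{Lshoot}(i), $\Phi(\cdot,0)$ is Lipschitz near each of its points, so its image is null too.

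Let $\Omega$ be the set of tilts for which the non-simple trajectories end in a null set. It is Borel, by the argument at the
beginning of Step~5, and we have shown that $\Prob(\omega_0+X\in\Omega)=1$. Thus $\Omega$ is prevalent.

Let $\omega\in\Omega$. The points $\xi$ that give simple trajectories form an open set, on which $\Phi(\cdot,0)$ is of class $C^1$ by
Lemma~\ref{Lshoot}(ii). Let $\X_\omega$ be the set of all $x^0$ such that every trajectory ending at $x^0$ is simple and has an
invertible matrix $M$. By Sard's theorem $\X_\omega$ has full measure, and by compactness it is open. For
$x^0\in\X_\omega$ the extremals are isolated and form a compact set, so there are finitely many of them. By Lemma~\ref{Lshoot}(ii), $F$ is Sbi-MR at
each. Part (a) is proved.

\section{Proof of the main result: necessity}\label{Snec}

We return to the original direction of time and suppose that (S) fails. The skew matrix $K$ makes the switching function
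rotate around the origin of a plane, with a period proportional to the radius. We construct a tilt whose frequency grows to infinity at a time $t_*$.
It locks the phase of this rotation, so that the switching function spirals into the origin and out again. The
mechanism is akin to autoresonance. The phase is confined by lower and upper barriers, as in the theory of
monotone recurrence relations \cite{Ang}.

\step1 Piecewise constant controls with values in the vertices of $U$ are weakly dense in $\U$. Hence there is a process with such a
control $u^0$ and some initial state $\bar x^0$, and a time $t_*\in(0,1)$, at which $K\ne0$. In this step $K$, $B$ and $H_{ux}$ denote the values at
that point.

The $2$-form $\la K\cdot,\cdot\ra$ is non-zero on some two-dimensional face $E$ of $U$. Indeed, if a $2$-form vanishes on all facets of a
polytope of dimension at least three, then its exterior product with each facet normal is zero. These normals span the space, so the
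form vanishes. The assertion follows by induction on the dimension.

Let $\Pi$ denote both the plane spanned by $E-E$ and the orthogonal projection on it. The map $K_0:=\Pi K|_\Pi$ is skew and
invertible. Fix $\nu\perp\Pi$ with $U(\nu)=E$. List the vertices of $E$ cyclically as an $N$-periodic sequence $v_k$, and for $u^*$ in the relative
interior of $E$ put
\[
d_k:=v_{k+1}-v_k,\qquad V_k:=K_0(v_k-u^*),\qquad b_k:=\la V_k,d_k\ra=\la V_{k+1},d_k\ra .
\]
We choose the orientation of the list so that all $b_k>0$. This choice does not depend on $u^*$.

Next we compute the response to a change of the control on a short interval $I=[t_*-\delta,t_*+\delta]$. Let $\bar q$ be the process with initial state
$\bar x^0$ and control equal to $u^*$ on $I$ and to $u^0$ elsewhere. For another process $(q,u)$ put
\[
Y(t):=\int_{t_*-\delta}^t(u-u^*),\qquad\bar Y:=Y(t_*+\delta),\qquad
\eps:=|x(0)-\bar x^0|+\int_{[0,1]\setminus I}|u-u^0| .
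\]
The following relations hold on $I$ up to errors $o(\sup_I|Y|)+O(\eps)$, as $\delta,\eps\to0$. Integration by parts in the state
equation gives $x-\bar x=BY$. The co-state is the gradient of the cost-to-go under the given control. So
$p-\bar p=WB\bar Y$ at $t_*+\delta$, where the symmetric matrix $W$ is the Hessian of the cost-to-go under $u^0$ at the chosen point.
Integration by parts in the adjoint equation then gives $p-\bar p=WB\bar Y+H_{ux}^\top(\bar Y-Y)$. Therefore
\begin{equation}\label{Eresp}
\psi(t,q(t))-\psi(t,\bar q(t))=KY(t)+S\bar Y+o\big(\sup\nolimits_I|Y|\big)+O(\eps),\qquad t\in I,
\end{equation}
where $S:=-B^\top WB-(H_{ux}B)^\top$. The map $S_0:=\Pi S|_\Pi$ does not depend on $u^*$ and satisfies $S_0+K_0=S_0^\top$.

We fix $u^*$ so that the linear map
\[
M:\R^2\to\Pi,\qquad M(a,a'):=a\,S_0^\top(v_0-u^*)+a'S_0(v_1-u^*),
\]
is invertible. To see that this is possible, let $Q(y,y'):=\det(S_0^\top y,S_0y')$ on $\Pi$. If there were no such $u^*$, then
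$Q(y,y+d_0)$ would vanish identically. Then $Q$ would be skew with $Q(\cdot,d_0)=0$, hence $Q=0$. Since $S_0\ne0$, the ranges of
$S_0$ and $S_0^\top$ would lie in one line, contrary to the invertibility of $K_0$.

\step2 We define the tilt. Let $D_k:=|\det(d_{k-1},d_k)|>0$. Since the $d_k$ are consecutive edges of a convex polygon,
\begin{equation}\label{Erec}
D_{k+1}d_{k-1}+D_kd_{k+1}=\beta_kd_k
\end{equation}
for some real $\beta_k$. Let $\hat l_k$ be proportional to $D_k/(b_{k-1}b_k)$, with $\hat l_1+\dots+\hat l_N=1$. By \eqref{Erec} there is $\sigma_*\in\Pi$ with
\[
\la\sigma_*,d_{-1}\ra=\hat l_0b_{-1},\qquad\la\sigma_*,d_0\ra=0,\qquad\la\sigma_*,d_1\ra=-\hat l_1b_1 .
\]
(The $\hat l_k$ are the durations of the arcs of the $1$-periodic solution of $\dot\sigma=K_0(u-u^*)$, where $u$ maximizes
$\la\sigma,\cdot\ra$ on $E$, and $\sigma_*$ is the point where it switches from $v_0$ to $v_1$.)

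The vectors $y_k:=d_{k-1}/b_{k-1}-d_k/b_k$ are non-zero and orthogonal to $V_k$. Since $V_0$ and $V_1$ are linearly independent, so are $y_0$ and $y_1$.
Fix $e_*\in\Pi$ with
\begin{equation}\label{Esign}
\la e_*,y_0\ra>0>\la e_*,y_1\ra .
\end{equation}
Fix $0<c<\frac14\min\hat l_k$ and a smooth $1$-periodic function $\chi$ with mean value $1$, supported within distance $c/2$ of the integers. Take
$\varkappa>\beta/(1-\beta)$ and define the phase and the local period by
\[
\vartheta(t):=\sign(t_*-t)\,|t-t_*|^{-\varkappa},\qquad r(t):=1/\dot\vartheta(t)=|t-t_*|^{1+\varkappa}/\varkappa .
\]
The phase increases to $+\infty$ before $t_*$ and from $-\infty$ after it. By the choice of $\varkappa$, $\dot r=o(r^\beta)$ as $t\to t_*$. Let
\[
\omega_c(t):=e_*\int_{t_*}^tr^\beta\,\big(\chi(\vartheta)-1\big).
\]
Near $t_*$ we have $|\dot\omega_c|\le Cr^\beta$ and $|\ddot\omega_c|\le Cr^{\beta-1}$. For $|t'-t_*|\le|t-t_*|$, use the first bound if $|t-t'|\ge r(t)$ and the second otherwise.
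This shows that $\dot\omega_c$ is $\beta$-H\"older. Integration by parts gives $|\omega_c|\le Cr^{1+\beta}$.

For a large integer $J$ let $\delta:=(J-2c)^{-1/\varkappa}$ and $r_0:=r(t_*-\delta)$. On $I$ put
\begin{equation}\label{Eomega}
\omega_0:=\nu+r_0\big(\sigma_*-M(2c,2c)\big)+\omega_c-\psi(\cdot,\bar q).
\end{equation}
Extend $\omega_0$ to an element of $C^{1,\beta}$ as follows. Take a finite union $A\subset[0,1]\setminus I$ of intervals of total length at most $r_0^2$, placed at the ends of $I$ and
at the jumps of $u^0$. Outside $I\cup A$ let $\omega_0$ be locally constant and lie so deep in the normal cone at $u^0(t)$ that
$U(\omega_0(t)+y)=\{u^0(t)\}$ for $|y|\le1+\sup|\psi|$. The supremum is taken over the processes with $|x(0)-\bar x^0|\le1$. On $A$ interpolate smoothly.

We shall show that for large $J$ the open set
\[
\|\omega-\omega_0\|_{C^{1,\beta}}+|x^0-\bar x^0|<r_0^2
\]
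has the property stated in (b). Fix $(\omega,x^0)$ in it. Below, $o(\cdot)$ refers to $J\to\infty$ and is uniform in all other variables.

Consider any process with $x(0)=x^0$ whose control takes values in $E$ on $I$ and equals $u^0$ outside $I\cup A$, and put
$\sigma=\omega+\psi(\cdot,q)$. By \eqref{Epsi} and \eqref{Eomega},
\begin{equation}\label{Evel}
\sigma=\nu+o(1),\qquad\Pi\dot\sigma=K_0(u-u^*)+o(1)\qquad\text{on }I .
\end{equation}
More precisely, for $\tau\in I\setminus\{t_*\}$ there are a vector $a_\tau$ and a skew map $K_\tau$ with $a_\tau+K_\tau v_k=V_k+o(1)$ such that
\begin{equation}\label{Evel2}
\Pi\dot\sigma(t)=a_\tau+K_\tau u(t)+r(\tau)^\beta\big(\chi(\vartheta(t))e_*+o(1)\big),\qquad t\in I,\ |t-\tau|\le2r(\tau).
\end{equation}
Indeed, on such an interval the Lipschitz terms vary by $O(r(\tau))$, and $\dot\omega-\dot\omega_0$ varies by $O(r_0^2r(\tau)^\beta)$.

\step3 We find the switching times as a fixed point. Given numbers $s_j\in[-c,c]$, $|j|\ge J$, define $\tau_j\in I$ by
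$\vartheta(\tau_j)=j+s_j$. Thus
\[
\tau_J<\tau_{J+1}<\dots<t_*<\dots<\tau_{-J-1}<\tau_{-J}.
\]
Divide each \emph{turn} $[\tau_j,\tau_{j+1}]$ ($j\ge J$ or $j<-J$) into $N$ arcs according to a vector of proportions $\pi_j$ from the simplex
$\{\pi:\ \pi^i\ge\hat l_i/2,\ \sum_i\pi^i=1\}$. This gives points $t_k$, $|k|\ge JN$, with $t_{jN}=\tau_j$. Put $l_k:=t_k-t_{k-1}$ and
\[
u=v_k\ \text{ on }(t_{k-1},t_k),\qquad u=v_0\ \text{ on }[t_*-\delta,\tau_J],\qquad u=v_1\ \text{ on }[\tau_{-J},t_*+\delta].
\]
Outside $I\cup A$ put $u=u^0$. The unknowns are $(s_j)$, $(\pi_j)$ and $u|_A$. They range over a convex set, which is compact in the product topology if
$u|_A$ carries the weak topology of $L^2$. The function $\sigma$ depends on them continuously in the uniform norm.

Let $\bar V_k$ be the mean value of $\Pi\dot\sigma$ on $(t_{k-1},t_k)$. By \eqref{Evel}, $\bar V_k=V_k+o(1)$, so that
\[
\kappa_k:=\frac{D_{k+1}\la\bar V_k,d_{k-1}\ra}{D_k\la\bar V_{k+1},d_{k+1}\ra}=\frac{\hat l_{k+1}}{\hat l_k}+o(1),\qquad|k|>JN .
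\]
Let $P$ denote the componentwise projection on $[-c,c]$. Consider the map which replaces
\begin{itemize}
\item $\pi_j$ by the proportions whose consecutive ratios are $\kappa_{jN+1},\dots,\kappa_{jN+N-1}$;
\item $s_j$, for $|j|>J$, by $P(s_j+l_{jN+1}-\kappa_{jN}l_{jN})$;
\item the pair $s:=(s_J,-s_{-J})$ by $P\big(s-r_0^{-1}M^{-1}\Pi\sigma(t_*)\big)$;
\item $u|_A$ by the set of all measurable selections of $U(\sigma(\cdot))$ on $A$.
\end{itemize}
For large $J$ this is a self-map of a compact convex subset of a locally convex space, with closed graph and non-empty convex values. By the
Kakutani--Fan--Glicksberg theorem \cite{Gli} it has a fixed point, which we consider from now on.

\step4 We claim that
\begin{equation}\label{Eratio}
l_{k+1}=\kappa_kl_k\qquad\text{for all }|k|>JN .
\end{equation}
This holds by construction if $N$ does not divide $k$. Let $|j|>J$ and $\lambda:=r(\tau_j)^\beta$, and let $L^-$ and $L^+$ be the lengths of the turns before and
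after $\tau_j$. Since $\dot r=o(r^\beta)$,
\begin{equation}\label{EL}
\frac{L^+}{L^-}=\frac{1+s_{j+1}-s_j}{1+s_j-s_{j-1}}\,\big(1+o(\lambda)\big).
\end{equation}
For an arc $k$ of the first of these turns put
\[
\Gamma_k:=\prod_{i=k}^{k+N-1}\kappa_i=\prod_{i=k}^{k+N-1}\la\bar V_i,d_{i-1}\ra\Big/\prod_{i=k+1}^{k+N}\la\bar V_i,d_i\ra .
\]
Use \eqref{Evel2} with $\tau=\tau_j$. If each $\bar V_i$ is replaced by $a_\tau+K_\tau v_i$, then this quotient equals $1$ exactly, because
$\la K_\tau v_{i+1},d_i\ra=\la K_\tau v_i,d_i\ra$. Hence $\Gamma_k=1+O(\lambda)$.

Suppose that $l_{jN+1}>\kappa_{jN}l_{jN}$. The fixed point equation forces $s_j=c$, and then \eqref{EL} gives $L^+/L^-\le1+o(\lambda)$. On the other hand,
$l_{k+N}\ge\Gamma_kl_k$ for each arc $k$ of the first turn, so $L^+/L^-\ge\min\Gamma_k$. Comparing with \eqref{EL}, we first obtain $s_{j\pm1}=c+o(1)$. In
both turns the proportions are $\hat l_i+o(1)$. Therefore the mean value of $\chi(\vartheta)$ is $1/\hat l_0+o(1)$ on the last arc of each turn, and zero on
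the other arcs. Each of the two products in $\Gamma_k$ contains exactly one last arc, so
\[
\Gamma_k=1+\lambda\big(\la e_*,y_0\ra/\hat l_0+o(1)\big).
\]
By \eqref{Esign}, this contradicts $L^+/L^-\le1+o(\lambda)$.

Suppose that $l_{jN+1}<\kappa_{jN}l_{jN}$. Then $s_j=-c$ and $1-o(\lambda)\le L^+/L^-\le\max\Gamma_k$. Now $s_{j\pm1}=-c+o(1)$, and $\chi(\vartheta)$ is supported in the first
arc of each turn. So $\Gamma_k=1+\lambda(\la e_*,y_1\ra/\hat l_1+o(1))$, which again contradicts \eqref{Esign}. This proves \eqref{Eratio}.

\step5 We show that the fixed point is an extremal. Put $\sigma^\circ:=\Pi(\sigma-\sigma(t_*))$ and $\eps_k:=\la\sigma^\circ(t_k),d_k\ra$. By \eqref{Erec} and \eqref{Eratio},
\[
D_{k+1}\eps_{k-1}+D_k\eps_{k+1}-\beta_k\eps_k=D_kl_{k+1}\la\bar V_{k+1},d_{k+1}\ra-D_{k+1}l_k\la\bar V_k,d_{k-1}\ra=0 .
\]
By \eqref{Erec}, the solutions of this second order recurrence are the periodic sequences $\la y,d_k\ra$, $y\in\Pi$. Since $\eps_k\to0$ as
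$|k|\to\infty$, all $\eps_k$ vanish, on both sides of $t_*$. In view of \eqref{Evel},
\begin{equation}\label{Econe}
\la\sigma^\circ,d_{k-1}\ra>0>\la\sigma^\circ,d_k\ra\quad\text{on }(t_{k-1},t_k),\qquad|\sigma^\circ|\le Cr_0\quad\text{on }I .
\end{equation}

By \eqref{Eratio}, the ratio of the lengths of consecutive turns is $1+o(1)$. For each fixed $i$, the $i$ outermost turns on either side have total length
between $r_0(i-1)$ and $r_0(i+1)$ when $J$ is large. Since $i$ is arbitrary, the outermost turn on each side has length $r_0(1+o(1))$. Together with $\eps_k=0$ this gives
\begin{equation}\label{Eends}
\sigma^\circ(\tau_J)=r_0\sigma_*+o(r_0),\qquad\sigma^\circ(\tau_{-J})=r_0\sigma_*+o(r_0).
\end{equation}

By \eqref{Eresp} and \eqref{Eomega}, on $I$ we have
\begin{equation}\label{Esig}
\Pi\sigma(t)=r_0\big(\sigma_*-M(2c,2c)\big)+K_0Y(t)+S_0\bar Y+o\big(r_0+\sup\nolimits_I|Y|\big).
\end{equation}
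Here $Y(t)\in\Pi$, $Y(t_*-\delta)=0$, and $K_0$ is invertible. Hence \eqref{Econe} implies $\sup_I|Y|=O(r_0)$, and \eqref{Eends} implies $Y(\tau_{-J})=Y(\tau_J)+o(r_0)$. The initial and final arcs in $I$ have
lengths $r_0(2c+s_J+o(1))$ and $r_0(2c-s_{-J}+o(1))$. So, up to $o(r_0)$,
\[
Y(\tau_J)=r_0(2c+s_J)(v_0-u^*),\qquad\bar Y=Y(\tau_J)+r_0(2c-s_{-J})(v_1-u^*).
\]
Inserting this in \eqref{Esig} at $t=\tau_J$, and using \eqref{Eends} and $K_0+S_0=S_0^\top$, we get
\[
\Pi\sigma(t_*)=r_0Ms+o(r_0).
\]
Thus the argument of $P$ in the fixed point equation for $s$ is $o(1)$. The projection is inactive, and the equation says that
$\Pi\sigma(t_*)=0$, that is, $\Pi\sigma=\sigma^\circ$.

Since $\sigma=\nu+o(1)$ on $I$, the set $U(\sigma(t))$ consists of the maximizers of $\la\sigma^\circ(t),\cdot\ra$ on $E$. By \eqref{Econe} it is $\{v_k\}$ on $(t_{k-1},t_k)$. The
two strict inequalities in \eqref{Econe} also hold inside the initial arc (with $k=0$) and the final arc (with $k=1$), by \eqref{Evel}, \eqref{Eends} and $4c<\min\hat l_k$. Outside $I$, relation \eqref{Emax}
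holds by construction. We have obtained an extremal whose switchings accumulate at $t_*$ from both sides.

To make it bang-bang on $A$ as well, we specify the interpolation in Step~2. The derivatives of $\psi(\cdot,q)$ along the processes considered, and of $\omega-\omega_0$,
are bounded by a constant $C_3$. The function $\sigma$ is Lipschitz, so $\la\dot\sigma,e\ra=0$ a.e.\ on the zero set of $\la\sigma,e\ra$. Hence $U(\sigma)$ is a vertex a.e.\ on the set
where $|\la\dot\omega_0,e\ra|>2C_3$ for all $e\in\E$. Any two values can be joined, in any prescribed time, by a broken line with this property. We use such broken lines, with corners in a set where
$U(\omega_0+y)$ is a vertex for all $|y|\le2+\sup|\psi|$, and round the corners there. The constant values taken outside $I\cup A$ may be chosen in the interior of this set too.
It remains to round the corners at the two ends of $I$. There, by \eqref{Eends}, $\sigma$ is at distance at least $r_0/C$ from the
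boundary of the normal cone at $v_0$, respectively $v_1$. We round these corners on intervals so short that both their length and the oscillation of $\omega_0$ on them are below $r_0^2$.
Then $U(\sigma)$ is a vertex on them. None of the previous estimates depends on the interpolation.

\step6 Finally, $F$ is not Sbi-MR at this extremal. Let $\chi_0$ be a smooth function with compact support in $(0,1)$, equal to $1$ on $I$, and let
$\Theta_h(t):=t+h\chi_0(t)$. The pair $(q_h,u_h):=(q,u)\circ\Theta_h$ belongs to $Y$ and tends to $(q,u)$ as $h\to0$. Since $u_h\in U(\sigma\circ\Theta_h)$, it solves
\eqref{Edist} with $\|\zeta_h\|_\infty=O(h)$ and
\[
\rho_h=\omega\circ\Theta_h-\omega+\psi(\Theta_h,q_h)-\psi(\cdot,q_h).
\]
Here $\|\rho_h\|_\infty=O(h)$, and $\|\dot\rho_h\|_\infty\to0$ because $\dot\omega$ is continuous. Sbi-MR would therefore give $\|u_h-u\|_1=O(h)$. But
$\liminf_{h\downarrow0}\|u_h-u\|_1/h$ is at least the sum of the jumps of $u$ in $I$, which is infinite. The proof of Theorem~\ref{Tmain} is complete.

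\section{Some special cases}\label{Sspec}

Condition (S) is automatic if $m=1$. So part (a) of Theorem~\ref{Tmain} applies to every single-input problem satisfying (A). It also applies if $B$ and $g_1$ do not depend on $x$,
since then $H_{ux}=0$. More generally, up to sign the entries of $K$ are the Lie brackets of the controlled vector fields of the system augmented by
the cost, paired with $(p,1)$. Hence (S) holds when these fields commute. On the other hand, part (b) applies already to $\dot x=u$,
$U=[-1,1]^2$, with the running cost $x_1u_2-x_2u_1$.

In the next two examples $T=1$ and (S) holds.

\medskip\noindent
{\bf Example 1.} Part (a) fails for $\beta=1$, and for all smoother classes of tilts. Minimize $\int_0^1(\frac12x^2-\omega u)\dd t$ subject to
$\dot x=u$, $|u|\le1$, where $\|\omega\|_{2,\infty}<\eps$ and $|x^0|<\eps$. Comparison with $u=0$ shows that the optimal solution satisfies
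$\|x\|_2^2\le\eps^2+2\eps$. Hence $\sigma=\omega-p$ is $O(\sqrt\eps)$. Moreover, $\ddot\sigma=\ddot\omega+u$, so $|\sigma|''\ge\frac12$ wherever $\sigma\ne0$.
A maximal interval on which $\sigma\neq0$ therefore has length $O(\eps^{1/4})$ and cannot have zeros of $\sigma$ at both ends. For small
$\eps$ we get $\sigma=0$ and $u=-\ddot\omega$ on $[\frac13,\frac23]$.

Add $c\sin kt$ to $u$ on this interval, with a small fixed $c>0$. The resulting process solves \eqref{Edist} with $\zeta=0$ and $\rho=p_k-p$. As $k\to\infty$,
$\rho\to0$ in $W^{1,\infty}$, while the controls do not converge to $u$ in $L^1$. So Sbi-MR fails at the global minimizer for an open set of pairs $(\omega,x^0)$.

\medskip\noindent
{\bf Example 2.} Part (a) fails for general convex compact sets $U$. Let $f_0$, $B$, $g_0$, $g_1$ vanish, let $(c_k)_{k\ge1}$ be a dense sequence of distinct points in $[-1,1]$, and let
\[
U=\Big\{\sum_k2^{-k}\lambda_k(-c_k,1):\ |\lambda_k|\le1\Big\}\subset\R^2 .
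\]
For $\sigma_1>0$ the second component of $U(\sigma)$ is non-decreasing in $\sigma_2/\sigma_1$ and jumps by $2^{1-k}$ at $c_k$. For every $\omega$ close to
$(1,(t-\frac12)^2)$ in $C^1$, the function $\omega_2/\omega_1$ attains its minimum $c_*$ at an interior point. Choose $c_k$ close to $c_*$, and consider the disturbances
$\rho^\pm=(0,(c_k-c_*\pm\eps)\omega_1)$. The corresponding controls differ by at least $2^{1-k}$ on the set $\{\omega_2/\omega_1<c_*+\eps\}$. The measure of this
set divided by $\eps$ tends to infinity as $\eps\to0$, whereas $\|\rho^+-\rho^-\|_\infty=O(\eps)$. So Sbi-MR fails for all these $\omega$ and all $x^0$.

\section{An application: convergence of all discrete extremals}\label{Seuler}

The error estimates for the Euler scheme in \cite{OV,DQV} assume that the discrete solutions are already close to a given regular extremal (Assumption (C1)
in \cite{DQV}). Under (S), this can be dropped for typical data. For a step $h=T/N$ and $t_i=ih$, a \emph{discrete extremal} is a solution of
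\begin{align*}
x_{i+1}&=x_i+h\big(f_0(t_i,x_i)+B(t_i,x_i)u_i\big),& x_0&=x^0,\\
p_i&=p_{i+1}+h\nabla_xH(t_i,x_i,p_{i+1},u_i),& p_N&=0,\\
u_i&\in U\big(\omega(t_i)+\psi(t_i,x_i,p_{i+1})\big).
\end{align*}
Let $q_h$ be the piecewise linear interpolant of $(x_i,p_i)$, and $u_h$ the piecewise constant interpolant of $(u_i)$.

\begin{thm}
Let (A) and (S) hold, let $0<\beta<1$, and let $\Omega$ and $\X_\omega$ be the sets constructed in Section~\ref{Ssuff}. For every $\omega\in\Omega$ and every compact set
$\mathcal C\subset\X_\omega$ there are $C,\bar h>0$ with the following property. If $x^0\in\mathcal C$ and $h\le\bar h$, then for every discrete extremal there is an extremal $(q,u)$ with the
same initial state such that
\[
\|q_h-q\|_{1,1}+\|u_h-u\|_1\le Ch .
\]
\end{thm}

\begin{proof}
Otherwise there is a sequence of discrete extremals, with $h\to0$ and initial states $x_h^0\to x^0\in\mathcal C$, whose distance to the set of extremals for $x^0_h$, divided by $h$, tends to infinity.
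By the discrete Gronwall inequality they are bounded, and they solve \eqref{Edist} with $\|\zeta_h\|_\infty+\|\rho_h\|_\infty=O(h)$. Along a subsequence, $q_h$ converges uniformly to an
extremal for $x^0$. This extremal is simple, and its matrix $M$ from Lemma~\ref{Lshoot} is invertible.

Put $\xi_h:=x_h(T)$. By Lemma~\ref{Lshoot}(i), $(q_h,u_h)$ is within $O(h)$ of the exact trajectory with shooting parameter $\xi_h$. In particular,
$\Phi(\xi_h,0)=x^0_h+O(h)$. By the inverse function theorem there is $\xi'_h=\xi_h+O(h)$ with $\Phi(\xi_h',0)=x_h^0$. By Lemma~\ref{Lshoot}(i) again, the corresponding extremal is within
$O(h)$ of $(q_h,u_h)$, a contradiction.
\end{proof}

\end{document}
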